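# On the Minimum Source Energy per Secret Bit of the Gaussian Relay-Eavesdropper Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much source energy a secret bit costs on the real Gaussian relay-eavesdropper channel. Secrecy is weak, and the relay has a fixed positive average power and no peak constraint. For codes whose destination can recover the source codeword, we find the minimum energy in closed form for all channel gains. The same formula holds for arbitrary codes outside an explicit band of gains. Inside the band, arbitrary codes save at most a factor of two, and channel prefixing shows that this factor is sharp. These results identify exactly when the Gaussian noisy network coding rate of Xu, Ding, Dai and Leung is energy-optimal. For some gains that rate is zero at all powers, although the eavesdropper does not raise the minimum energy at all. We also find the limit of the secrecy capacity at fixed source power and growing relay power, provided that the source-relay gain exceeds an explicit threshold.

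## I. Introduction

A relay can protect a confidential message by strengthening the signal at the destination or by weakening it at the eavesdropper. When the source runs on a battery and the relay does not, a natural measure of this help is the source energy spent per secret bit.

The secrecy capacity of the wiretap channel was found in [2], [3], and in [4] for Gaussian noise. Lai and El Gamal [5] added a trusted relay. Tekin and Yener [6] introduced cooperative jamming, and Tang *et al.* [7] unified the schemes in which the helper does not listen. Structured jamming later gave positive secure degrees of freedom [8], [9], and Chen and Geng [10] found the generalized degrees of freedom of the symmetric helper channel.

At low power, Verdú [11] characterized capacity per unit cost. Secrecy versions were studied for wiretap channels by Gursoy [12] and by El-Halabi, Liu and Georghiades [13], and for interference channels by Zhang and Gursoy [14]. For the relay channel without secrecy, [15] bounds the total energy per bit. We know of no earlier determination of the source energy per secret bit for the relay-eavesdropper channel.

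The closest work is that of Xu, Ding, Dai and Leung [1], who combined noisy network coding with the scheme of [7]. They observed that, under power control, their rate improves on [7] only when the relay-destination gain $b$ exceeds one. They left the benefit of channel prefixing unevaluated. This suggests three questions. Is the threshold $b=1$ a property of the channel? How much can be gained below it? How much can prefixing add?

In this paper we answer these questions in terms of source energy, with the relay's energy not counted.

- We find the exact optimum over codes whose destination can recover the source codeword, a class that contains the scheme of [1]. It is attained by a thresholding relay when $b\le1$, and it can jump at $b=1$.
- Arbitrary codes do no better outside an explicit band of gains. Within the band they do at most twice as well, and the constant two cannot be lowered. Their exact optimum within the band remains open.
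- The relaying method also gives the exact large-relay-power limit of the secrecy capacity at any source power, if the source-relay link is strong enough.

Section II defines the model. Section III gives the results on energy, and Section IV treats fixed source power and numerical examples. Section V concludes, and the proofs are in the appendices. Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $(x)^+=\max(0,x)$.

## II. The Relay-Eavesdropper Channel

As in [1], the destination, the eavesdropper and the relay observe

$$
Y_1=X_1+\sqrt b\,X_2+Z_1,\qquad Y_2=\sqrt a\,X_1+X_2+Z_2,\qquad Y_r=\sqrt c\,X_1+Z_r .
$$

The gains $a,b,c\ge0$ are known to all nodes, and the noises are independent standard Gaussians. The source maps a uniform message $W$ to $X_1^n$ by an arbitrary stochastic encoder. The relay input $X_{2,i}$ depends on $Y_r^{i-1}$ and on private randomness. The power constraints are $\mathbb E\|X_j^n\|^2\le nP_j$ for $j=1,2$.

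A rate is achievable if the error probability and $I(W;Y_2^n)/n$ both tend to zero. The secrecy capacity is $C_s(P_1,P_2)$. Define the *efficiency*

$$
\gamma=\sup_{P_1,P_2>0}\frac{2C_s(P_1,P_2)}{P_1}.
$$

Transmitting for a fraction $\tau$ of the time gives $C_s(\tau P_1,\tau P_2)\ge\tau C_s(P_1,P_2)$. Hence, for every fixed $P_2>0$,

$$
\lim_{P_1\downarrow0}\frac{2C_s(P_1,P_2)}{P_1}=\gamma .
$$

The minimum source energy per secret bit is therefore $(2\log 2)/\gamma$.

Call a sequence of codes *plain* if $X_1^n$ takes finitely many values and $H(X_1^n\mid W,Y_1^n)=o(n)$. Plain codes may use dummy messages at the source and any strategy at the relay. They exclude source noise that the destination cannot decode. The scheme of [1] is plain for every input distribution, since its destination decodes the dummy index too. Let $\gamma_0$ be the efficiency of plain codes.

We use the wiretap coding theorem [2], [3] in the following form (see [16] for general alphabets and costs). Consider a memoryless channel with finite input $U$, legitimate output $Y$ and eavesdropper output $Y'$. Every rate below $I(U;Y)-I(U;Y')$ is achievable by codes whose codeword types tend to the law of $U$ and whose receiver decodes the entire codeword.

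## III. The Secrecy Capacity per Unit Source Energy

### A. Plain codes

Put

$$
s=\sqrt{1+c},\qquad d=|1-\sqrt{ab}|,
$$

and let the *band* be the set of gains

$$
\mathcal B=\{(a,b,c):\ b\le1,\ (1-b)s<d<s\}.
$$

With the convention $0/0=0$, define

$$
F=\begin{cases}
s^2, & b>1\ \text{ or }\ d\ge s,\\[3pt]
s^2-\dfrac{(s-d)^2}{b}, & (a,b,c)\in\mathcal B,\\[8pt]
\dfrac{d^2}{1-b}, & b\le1\ \text{ and }\ d\le(1-b)s .
\end{cases}\tag{1}
$$

**Theorem 1.** *For all $a,b,c\ge0$, the efficiency of plain codes is $\gamma_0=F$.*

*Proof:* See Appendix A.

For $b\le1$ the source sends rare pulses of large amplitude $x$. Suppose for the moment that the relay can react within the same channel use. It adds a pulse of amplitude $tx$ whenever its observation crosses a threshold.

An empty slot can then look like a pulse to the destination in two ways. The destination's noise may supply the whole amplitude, which has exponent $(1+\sqrt b\,t)^2$. Alternatively, the relay may raise a false alarm while the destination's noise supplies only the direct part, which has exponent $c+1$. The eavesdropper's exponent is at most $(\sqrt a+t)^2$. This gives

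$$
\gamma_0\ge\max_{t\in\mathbb R}\Big[\min\{(1+\sqrt b\,t)^2,\ s^2\}-(\sqrt a+t)^2\Big].\tag{2}
$$

A strictly causal relay can imitate the instantaneous one. It first jams strongly, and then announces the difference between its jamming signal and the signal that it would have liked to send.

**Remark 1.** The values $s^2$ and $d^2/(1-b)$ come from the familiar cut-set and Sato-type bounds [5], [7], [17]. In the band, $F$ is strictly below both. The converse there uses a dimension-free continuity bound for the square root of mutual information (Lemma 3).

**Remark 2.** On-off signaling comes from [11], [13], and relays with look-ahead from [18]. Masking by a publicly announced difference is in the spirit of Maurer [19]. Lemma 3 is derived from the change-of-measure argument behind Wang's Harnack inequality [20] and the weak triangle inequality for Rényi divergences [21].

### B. Arbitrary codes

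**Theorem 2.** *For all $a,b,c\ge0$, the following hold.*

1. *Outside $\mathcal B$, $\gamma=F$.*
2. *In $\mathcal B$, $F\le\gamma\le\min\{2F,\ s^2,\ d^2/(1-b)\}$, where the last term is omitted if $b=1$.*
3. *For $b=1$ and each fixed $c>0$, $\gamma/\gamma_0\to2$ as $a\to1$ with $a\neq1$. In this limit $\gamma\sim4\sqrt{1+c}\,|1-\sqrt a|$.*

*Proof:* See Appendix C.

In the scheme for part 3, the source sends its pulses as artificial noise while the relay sends a binary signal. At the destination, a pulse lands halfway between the relay's two signal points. At the eavesdropper it lands slightly closer to the wrong point. The eavesdropper's distance from the right point grows and its distance from the wrong point shrinks, and each effect contributes half of the gain.

**Remark 3.** The lower bound in part 3 comes from fixed finite distributions, whose mutual informations are continuous in the gains. Hence $\gamma/\gamma_0$ exceeds any given number below two on an open set of gains with $b<1$.

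### C. Special cases

Let $\gamma_{\rm NNC}$ be the supremum of $2R_s/P_1$ over both powers, where $R_s$ is the Gaussian rate in [1, Theorem 2]. We take $b,c>0$ in this comparison.

If $b>1$ and $P_1\le(b-1)/s^2$, that rate tends to $C(s^2P_1)$ as $P_2\to\infty$. Thus $\gamma_{\rm NNC}=s^2$. If $b\le1$, the rate is the larger of

$$
[C(P_1)-C(aP_1)]^+\quad\text{and}\quad C\Big(\frac{P_1}{1+bP_2}\Big)-C\Big(\frac{aP_1}{1+P_2}\Big).
$$

Since $C(\alpha P)-C(\beta P)\le(\alpha-\beta)P/2$ for $\alpha\ge\beta\ge0$, with equality to first order in $P$,

$$
\gamma_{\rm NNC}=\sup_{N\ge0}\Big[\frac1{1+bN}-\frac a{1+N}\Big]^+=
\begin{cases}
1-a,&a<b,\\
d^2/(1-b),&b\le a\le1/b,\\
0,&a>1/b.
\end{cases}
$$

*1) Where the rate of [1] is optimal.* We have $\gamma_{\rm NNC}=\gamma$ if and only if $b>1$ or $b\le a\le1/b$. In the second case $d\le1-b$, so Theorem 2 applies and $\gamma$ does not depend on $c$. If $a<b\le1$, a small $t>0$ in (2) gives more than $1-a$. If $b\le1<ab$, then $t=-\sqrt a$ gives $\min\{d^2,s^2\}>0$.

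*2) Very strong eavesdropping.* Suppose that $b\le1$ and $\sqrt{ab}\ge1+\sqrt{1+c}$. The rate of [1, Theorem 2] is then zero at all powers. Yet $\gamma=1+c$, which is the cut-set bound even without an eavesdropper. This conclusion also holds for the helper channel $c=0$ of [7].

*3) The threshold $b=1$.* At $b=1$ we have $\gamma\le4s|1-\sqrt a|$, whereas $\gamma=s^2$ for every $b>1$. So $\gamma$ is discontinuous at $b=1$ whenever $|1-\sqrt a|<s/4$. For these gains, no coding scheme can remove the threshold observed in [1].

## IV. Fixed Source Power

### A. The limit of large relay power

**Theorem 3.** *Let $ab\ne1$ and $P_1>0$. Let $\lambda$ be the larger root of*

$$
\lambda^2-(1+b+d^2P_1)\lambda+b=0 .
$$

*If $c\ge(\lambda-1)^2/(dP_1)^2$, then*

$$
\lim_{P_2\to\infty}C_s(P_1,P_2)=\tfrac12\log\lambda .
$$

*Proof:* See Appendix D.

**Remark 4.** The upper bound is the two-antenna wiretap bound (cf. [17]) with one antenna unconstrained. The theorem shows that a strictly causal relay approaches it with a finite source-relay gain.

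### B. Numerical results

The table uses $a=6$ and $c=0.8$, the gains of the second numerical example in [1].

| $b$ | $\gamma_{\rm NNC}$ | $\gamma_0$ | upper bound on $\gamma$ |
|---|---|---|---|
| 0.1 | 0.056 | 0.056 | 0.056 |
| 0.4 | 0 | 0.503 | 0.503 |
| 0.5 | 0 | 1.057 | 1.072 |
| 0.75 | 0 | 1.735 | 1.8 |
| $[0.92,1]$ | 0 | 1.8 | 1.8 |
| $>1$ | 1.8 | 1.8 | 1.8 |

For Theorem 3, take $a=4$, $b=1$, $P_1=5$ and $c\ge1.38$. The secrecy capacity tends to about $1.39$ bits per channel use, while the rate of [1, Theorem 2] is zero.

## V. Conclusion

With relay energy not counted, we have found the minimum source energy per secret bit for plain codes at all gains, and for arbitrary codes outside the band $\mathcal B$. Inside the band, the largest possible saving over plain codes is a factor of two in the sense of a supremum. The exact value of $\gamma$ there is still open. So is the corresponding problem with peak constraints, or with the relay's energy included.

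## Appendix A: Proof of Theorem 1

Let $\sigma\in\{\pm1\}$ satisfy $1-\sqrt{ab}=\sigma d$. We use three lemmas, which are proved in Appendix B.

**Lemma 1.** *Suppose that the source sends $X\in\mathbb R^m$ over $m$ channel uses, after which the relay computes $T\in\mathbb R^m$ from $Y_r^m$ and its private data. Let $U$ be another random variable. Assume that $(U,X,T)$ takes finitely many values and is independent of the noises at the destination and the eavesdropper. Put*

$$
\bar Y_1=X+\sqrt b\,T+Z_1^m,\qquad \bar Y_2=\sqrt a\,X+T+Z_2^m .
$$

*For each $\epsilon>0$ there is a strictly causal relay strategy of finite energy on $m+1$ uses, with the source silent in the last use, such that*

$$
I(U;Y_1^{m+1})\ge I(U;\bar Y_1)-\epsilon,\qquad I(U;Y_2^{m+1})\le I(U;\bar Y_2)+\epsilon .
$$

If $U$ is an input chosen by the source or the relay, independent repetitions of this strategy form a memoryless wiretap channel. Each repetition carries any amount below $I(U;\bar Y_1)-I(U;\bar Y_2)-2\epsilon$ of secret information, at source energy $\mathbb E\|X\|^2$.

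**Lemma 2.** *Let $A_x$ take values in a fixed finite set, with $\Pr\{A_x=\alpha\}\to1$ as $x\to\infty$. Let $B_x=\beta_j$ for a random index $j$ in a fixed finite set, where index $j$ has probability $\exp(-\pi_jx^2/2+o(x^2))$. If $Z$ is an independent standard Gaussian, the divergence between the laws of $xA_x+Z$ and $xB_x+Z$ satisfies*

$$
\frac2{x^2}D(xA_x+Z\,\|\,xB_x+Z)\to\min_j\{\pi_j+(\alpha-\beta_j)^2\}.
$$

**Lemma 3.** *Let $Z\sim\mathcal N(0,I_n)$ be independent of $(U,V,W)$, and let $X$ be a function of $U$. If $X,V\in\mathbb R^n$ have finite second moments, then*

$$
\Big|\sqrt{I(U;V+X+Z\mid W)}-\sqrt{I(U;V+Z\mid W)}\Big|\le\sqrt{\mathbb E\|X\|^2/2}.
$$

*In particular, this holds without conditioning.*

### A. Achievability for $b\le1$

**Signaling.** Let $X=x$ with probability $p$, and $X=0$ otherwise. Set

$$
T_0=tx\,\mathbf 1\{Y_r>\sqrt c\,x-\sqrt x\}.\tag{3}
$$

Given $X=x$, we have $T_0=tx$ with probability tending to one as $x\to\infty$. Given $X=0$, the two outcomes of the threshold test, above and below, have probabilities $\exp(-cx^2/2+o(x^2))$ and $\exp(o(x^2))$. These estimates also hold for $c=0$.

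**Rate computation.** Let $Y$ be an output whose conditional laws $Q_x,Q_0$ are finite mixtures of unit-variance Gaussians. Then

$$
I(X;Y)=pD(Q_x\|Q_0)-D\big(pQ_x+(1-p)Q_0\,\|\,Q_0\big).
$$

The last divergence is at most $p^2\chi^2(Q_x\|Q_0)=O(p^2)$. Lemma 2 therefore evaluates

$$
\mathcal S(Y):=\lim_{x\to\infty}\lim_{p\to0}\frac{2I(X;Y)}{px^2}.
$$

For real $\xi,\eta$, take $\alpha=\xi+\eta t$ and $(\pi_j,\beta_j)=(0,0),(c,\eta t)$. This gives

$$
\mathcal S(\xi X+\eta T_0+Z)=\min\{(\xi+\eta t)^2,\ c+\xi^2\}.\tag{4}
$$

Apply Lemma 1 with $m=1$, $U=X$ and $T=T_0$. The resulting wiretap codes are plain. Using (4) with $(\xi,\eta)=(1,\sqrt b)$ and $(\sqrt a,1)$ proves (2).

**Choice of $t$.** Write $\sqrt a+t=\sigma u$ with $u\ge0$. Then $1+\sqrt b\,t=\sigma(d+\sqrt b\,u)$, so

$$
\gamma_0\ge\min\{(d+\sqrt b\,u)^2,\ s^2\}-u^2 .
$$

The three lines of (1) follow from $u=0$, $u=(s-d)/\sqrt b$ and $u=\sqrt b\,d/(1-b)$, respectively.

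### B. Achievability for $b>1$

This case follows from [1, Theorem 2], but we give a direct proof.

**Use of a key.** Suppose that the relay has computed an element $S$ of a finite group. In a separate phase it delivers a fresh uniform group element $K$ to the destination, and the eavesdropper observes $\Omega$. It then sends $K+S$ by an ordinary channel code while the source is silent. Since $S$ is independent of $(K,\Omega)$,

$$
I(S;\Omega,K+S)=I(S;K+S\mid\Omega)\le H(K)-H(K\mid\Omega)=I(K;\Omega).\tag{5}
$$

The new observations depend on $W$ and on the earlier observations only through $S$. So the leakage about $W$ grows by at most $I(K;\Omega)$.

**Encoding.** Let $X$ be uniform on $\{\pm x\}$, and let the relay send $J\sim\mathcal N(0,N)$. Then $I(X;Y_2)\le ax^2/(2N)$. For $S=\sqrt c\,Y_r-\sqrt b\,J$ we have

$$
Y_1+S=s^2X+Z_1+\sqrt c\,Z_r .
$$

Choose $N$ large, and then a fine enough finite quantization $\hat S$ of $S$. This gives

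$$
I(X;Y_1,\hat S)-I(X;Y_2)\ge I(X;sX+Z)-\epsilon .
$$

Use a wiretap code of length $n$ for this pair of outputs.

**Delivery of $\hat S^n$.** While the source is silent, the relay has positive secrecy capacity $C(bP_2)-C(P_2)$ to the destination [4]. By (5), it can deliver $\hat S^n$ in $O(n)$ further uses, with $o(n)$ additional leakage and no source energy. The codes are plain. Letting $\epsilon\to0$ and then $x\to0$ gives $\gamma_0\ge s^2$.

### C. Converse

Consider any sequence of codes achieving rate $R$, and put $\mathcal E=nP_1/2$. We drop the superscript $n$. The relay input depends only on $Y_r$ and on private randomness, so

$$
I(W,X_1;Y_1)\le I(X_1;X_1+Z_1,Y_r)\le s^2\mathcal E.\tag{6}
$$

With Fano's inequality, this proves $\gamma\le s^2$ for all gains.

Now let $b\le1$. With a fresh standard Gaussian vector $Z'$, define

$$
Y(\theta)=\sqrt b\,Y_2+\sigma\theta X_1+\sqrt{1-b}\,Z',\qquad0\le\theta\le d .
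$$

The noise $\sqrt b\,Z_2+\sqrt{1-b}\,Z'$ is standard and independent of $(W,X_1,X_2)$. Moreover, $(W,X_1,Y(d))$ has the same law as $(W,X_1,Y_1)$. Put

$$
g(\theta)=\frac{I(W,X_1;Y(\theta))}{\mathcal E},\qquad k(\theta)=\frac{I(X_1;Y(\theta)\mid W)}{\mathcal E},\qquad f=g-k .
$$

Thus $f(\theta)=I(W;Y(\theta))/\mathcal E$, and Fano's inequality gives $2R/P_1\le f(d)+o(1)$. By (6), $g(d)\le s^2$. By Lemma 3, both $\sqrt g$ and $\sqrt k$ are 1-Lipschitz in $\theta$.

If $b<1$, let $Y'=\sigma\theta X_1+\sqrt{1-b}\,Z'$. Then

$$
I(W;Y(\theta))\le I(W;Y_2)+I(W;Y'\mid Y_2)\le I(W;Y_2)+I(X_1;Y').
$$

The secrecy condition therefore gives

$$
f(\theta)\le\frac{\theta^2}{1-b}+o(1).\tag{7}
$$

For $b=1$, (7) holds at $\theta=0$. Taking $\theta=d$ proves the converse in the third line of (1), for arbitrary codes.

It remains to treat the band. Choose

$$
\delta=s-\frac{s-d}b,\qquad\theta=d-\delta=\frac{(1-b)(s-d)}b,\qquad\psi=s^2-(s-\delta)^2 .
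$$

Then $0<\delta\le d<s$, and $\theta=0$ if $b=1$. Direct substitution gives

$$
\frac{\theta^2}{1-b}+\psi=F.\tag{8}
$$

We need the following elementary fact:

$$
0\le y\le s^2,\quad z\ge0,\quad\sqrt z\ge\sqrt y-\delta\quad\Longrightarrow\quad y-z\le\psi.\tag{9}
$$

Indeed, if $\sqrt y\le\delta$, then $y\le\delta^2\le\psi$. Otherwise $y-z\le2\delta\sqrt y-\delta^2\le\psi$.

Applying (9) with $y=g(d)$ and $z=g(\theta)$ gives $g(d)-g(\theta)\le\psi$. Hence, by (7) and (8),

$$
f(d)=f(\theta)+[g(d)-g(\theta)]+[k(\theta)-k(d)]\le F+[k(\theta)-k(d)]+o(1).\tag{10}
$$

For plain codes, $k(\theta)\le H(X_1\mid W)/\mathcal E=k(d)+o(1)$. So $2R/P_1\le F$. ∎

## Appendix B: Proofs of Lemmas 1–3

**Lemma 1.** In the first $m$ uses, the relay sends an independent vector $J\sim\mathcal N(0,NI_m)$. It then forms $S=J-T$ and quantizes it with a finite quantizer. In the last use it sends the quantizer index by pulse amplitude modulation.

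We have $Y_2^m=\bar Y_2+S$, and the eavesdropper's last output is a noisy function of $S$. Also, $S$ depends on $(U,\bar Y_2)$ only through $T$. Therefore

$$
I(U;Y_2^{m+1})\le I(U;\bar Y_2,S)\le I(U;\bar Y_2)+I(T;S)\le I(U;\bar Y_2)+\frac{\mathbb E\|T\|^2}{2N}.
$$

Fix $N$ so that the last term is at most $\epsilon$. This bound does not depend on the quantizer or the amplitudes.

At the destination, $Y_1^m=\bar Y_1+\sqrt b\,S$. If $b=0$, there is nothing more to prove. Otherwise, refine the quantizer and spread the amplitudes so that the destination's estimate $\hat S$ converges to $S$ in probability. Then $Y_1^m-\sqrt b\,\hat S\to\bar Y_1$ in probability. Mutual information is lower semicontinuous under convergence in distribution, so some finite choice loses at most $\epsilon$. ∎

**Lemma 2.** The density $q$ of $xB_x+Z$ is a sum of a fixed number of terms. Uniformly in $y$,

$$
-2\log q(y)=\min_j\{\pi_jx^2+(y-\beta_jx)^2\}+o(x^2).
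$$

The entropy $h(xA_x+Z)$ is bounded, since it lies between $h(Z)$ and $h(Z)+H(A_x)$. The divergence equals $-h(xA_x+Z)-\mathbb E\log q(xA_x+Z)$. Divide by $x^2/2$ and use $A_x+Z/x\to\alpha$ in mean square. ∎

**Lemma 3.** First take $W$ constant. Let $Y=V+Z$, and let $q(y)=\mathbb E\,\phi(y-V)$ be its density, where $\phi$ is the standard Gaussian density. Let $p_u$ be the density of $Y$ given $U=u$.

For $\alpha>0$, the function $(r,r')\mapsto r^{1+\alpha}(r')^{-\alpha}$ is jointly convex. By Jensen's inequality, for every $x\in\mathbb R^n$,

$$
\int\frac{q(y)^{1+\alpha}}{q(y+x)^\alpha}\,dy\le\int\frac{\phi(y)^{1+\alpha}}{\phi(y+x)^\alpha}\,dy=e^{\alpha(1+\alpha)\|x\|^2/2}.
$$

The Donsker–Varadhan inequality then gives

$$
\mathbb E_{p_u}\log\frac{q(Y)}{q(Y+x)}\le\frac1\alpha D(p_u\|q)+\frac{1+\alpha}2\|x\|^2 .
$$

These expectations are finite because $|\log q|$ grows at most quadratically. Take $x=X(u)$ and use $q$ as a reference density for $Y+X$:

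$$
I(U;Y+X)\le\mathbb E\log\frac{p_U(Y)}{q(Y+X)}\le\Big(1+\frac1\alpha\Big)I(U;Y)+\frac{1+\alpha}2\,\mathbb E\|X\|^2 .
$$

For general $W$, apply this inequality given $W=w$ and average. Taking the infimum over $\alpha$ proves one direction. Replacing $(V,X)$ by $(V+X,-X)$ proves the other. ∎

## Appendix C: Proof of Theorem 2

### A. Upper bounds

The bounds (6), (7) and (10) hold for arbitrary codes. Together with Theorem 1, the first two prove part 1 and the bounds $s^2$ and $d^2/(1-b)$ in part 2.

To prove $\gamma\le2F$ in the band, distinguish two cases.

- If $k(\theta)\le s^2$, then (9) gives $k(\theta)-k(d)\le\psi$. By (10), $f(d)\le F+\psi+o(1)$.
- If $k(\theta)>s^2$, then $k(d)\ge(s-\delta)^2$ by the Lipschitz property. Hence $f(d)=g(d)-k(d)\le\psi$.

Since $\psi\le F$ by (8), both cases give $2R/P_1\le2F$.

### B. Sharpness

Let $b=1$ and $c>0$, and write $\sqrt a=1+\tau d$ with $\tau\in\{\pm1\}$. Fix $v\in(1,s)$. Take $d>0$ small enough that $(v+d)^2\le c+a$, and set

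$$
t=\tau v-1,\qquad\ell=2\tau v .
$$

Then $1+t=\tau v$ and $\sqrt a+t=\tau(v+d)$.

**Key delivery.** The source sends the on-off variable $X$ of Appendix A as independent artificial noise. The relay has an independent input $V$, equal to $\ell x$ with probability $1/x$ and to zero otherwise. Apply Lemma 1 with $U=V$ and $T=T_0+V$, where $T_0$ is given by (3). The two simulated outputs are

$$
Y^{(\xi)}=\xi X+T_0+V+Z,
$$

with $\xi=1$ at the destination and $\xi=\sqrt a$ at the eavesdropper. By the chain rule,

$$
I(V;Y^{(\xi)})=I(V;Y^{(\xi)}\mid X)+I(X;Y^{(\xi)})-I(X;Y^{(\xi)}\mid V).\tag{11}
$$

The first term on the right does not depend on $\xi$.

The last term equals $I(X;\xi X+T_0+Z)$. By (4), its normalized limit is $v^2$ for $\xi=1$ and $(v+d)^2$ for $\xi=\sqrt a$.

For the middle term, use Lemma 2 with $\alpha=\xi+t$ and

$$
(\pi_j,\beta_j)=(0,0),\ (c,t),\ (0,\ell),\ (c,t+\ell).
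$$

This yields

$$
\mathcal S(Y^{(\xi)})=\min\{(\xi+t)^2,\ c+\xi^2,\ (\xi+t-\ell)^2,\ c+(\xi-\ell)^2\}.
$$

For $\xi=1$ the minimum is $v^2$, because $v<s$ and $|1-\ell|\ge2v-1>v$. For $\xi=\sqrt a$ it is at most the third entry, $(v-d)^2$. Substituting in (11),

$$
\lim_{x\to\infty}\lim_{p\to0}\frac{2\,[I(V;Y^{(1)})-I(V;Y^{(\sqrt a)})]}{px^2}\ge(v+d)^2-(v-d)^2=4vd .
$$

Thus the relay can deliver a secret key to the destination at a source energy per nat arbitrarily close to $2/(4vd)$.

**Message delivery.** The source first sends $W$ to the relay while the relay jams with Gaussian noise of power $N$. The jamming does not affect $Y_r$, so the secrecy rate $C(cP)-C(aP/(1+N))$ is achievable at source power $P$ [4]. Taking $N$ large and $P$ small makes the source energy per nat arbitrarily close to $2/c$.

The relay then forwards its estimate of $W$ under the key, as in (5). Adding the two energy costs gives

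$$
\gamma\ge\Big(\frac1c+\frac1{4vd}\Big)^{-1}.
$$

For $b=1$ and $d<s$, Theorem 1 gives $\gamma_0=2sd-d^2$. Hence $\liminf_{a\to1}\gamma/\gamma_0\ge2v/s$. Let $v\uparrow s$ and combine with $\gamma\le2F$. ∎

## Appendix D: Proof of Theorem 3

The equation for $\lambda$ is equivalent to

$$
(\lambda-1)(\lambda-b)=d^2P_1\lambda,\tag{12}
$$

and its larger root satisfies $\lambda>\max\{1,b\}$.

**Converse.** Give $Z_1$ and $Z_2$ correlation $\rho=\sqrt b/\lambda<1$, keeping them independent of $Z_r$. This changes neither the error probability nor the leakage. The pair $(Z_1^n,Z_2^n)$ is independent of $(W,X_1^n,X_2^n)$, so

$$
\begin{aligned}
nR-o(n)&\le I(W;Y_1^n\mid Y_2^n)\le h(Y_1^n-\sqrt b\,Y_2^n)-h(Z_1^n\mid Z_2^n)\\
&\le\frac n2\log\frac{d^2P_1+1+b-2\rho\sqrt b}{1-\rho^2}=\frac n2\log\lambda .
\end{aligned}
$$

The last step uses $d^2P_1+1+b=\lambda+b/\lambda$.

**Achievability.** Set

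$$
u=\frac{\sqrt b\,d}{\lambda-b},\qquad G=d+\sqrt b\,u=\frac{\lambda-1}{dP_1},\qquad t=\sigma u-\sqrt a .
$$

Fix $R_1<C(G^2P_1)$. Take length-$m$ codes of rate $R_1$ and codeword energy at most $mP_1$ that are reliable on the Gaussian channel with amplitude gain $G$. Let $U$ be a uniform codeword index and $X=x(U)$.

Since $c\ge G^2$, the relay obtains an estimate $\hat U$ that equals $U$ with probability $1-o(1)$. Put $T=t\,x(\hat U)$. When $\hat U=U$, the destination's simulated output is $\bar Y_1=\sigma GX+Z_1^m$. Fano's inequality gives $I(U;\bar Y_1)\ge mR_1-o(m)$.

The codeword energies are bounded by $mP_1$, so $\mathbb E\|\sqrt a\,X+T\|^2\le mu^2P_1+o(m)$. Therefore $I(U;\bar Y_2)\le mC(u^2P_1)+o(m)$.

Apply Lemma 1 and the wiretap coding theorem, and then let $m$ grow. Every rate below $C(G^2P_1)-C(u^2P_1)$ is achievable with some finite $P_2$. Finally, (12) gives

$$
1+G^2P_1=\frac{\lambda^2-b}{\lambda-b},\qquad1+u^2P_1=\frac{\lambda^2-b}{\lambda(\lambda-b)},
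$$

so this difference equals $\frac12\log\lambda$. ∎
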